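\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title[Linearizing Lipschitz set-valued maps]{Linearizing Lipschitz set-valued maps: A Rademacher theorem and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

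\begin{document}

\begin{abstract}
We prove a Rademacher theorem for set-valued maps with no structural assumption on the values. Let $S$ be a map between Euclidean spaces with closed graph and the Aubin property. For almost every $x$ and generic $y\in S(x)$, the graphical derivative at $(x,y)$ contains a linear map. Its norm is at most the Lipschitz modulus, and it approximates a selection of $S$ along a sequence of scales. This follows from a uniform affine approximation theorem in Hilbert spaces. We also show that the convexified coderivative is generated by linear maps, as the Clarke Jacobian is. Finally, a smooth approximation theorem shows that the sequence of scales is unavoidable: if both dimensions are at least two, a typical Lipschitz compact-valued map has no selection that is differentiable at even one point.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

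A set-valued map $S:X\tto Y$ assigns a subset $S(x)$ of $Y$ to each $x\in X$. Its \emph{graph} is $\gph S=\{(x,y)\mid y\in S(x)\}$. In optimization, $x$ is usually a parameter and $S(x)$ is the set of feasible points or solutions of a problem. The standard notion of stability for such maps is the following.

\begin{defn}
(Lipschitz maps and the Aubin property) The map $S$ is \emph{$\kappa$-Lipschitz on $U\times V$} if
\[
d(y,S(x'))\le\kappa\|x-x'\|\quad\text{for all }x,x'\in U\text{ and }y\in S(x)\cap V.
\]
It is \emph{$\kappa$-Lipschitz} if its graph is nonempty and this holds on $X\times Y$. It has the \emph{Aubin property} at $(\bar x,\bar y)\in\gph S$ if it is $\kappa$-Lipschitz on a neighborhood of $(\bar x,\bar y)$ for some $\kappa$. The infimum of these $\kappa$ is the \emph{Lipschitz modulus} $\lip S(\bar x\mid\bar y)$.
\end{defn}

The Aubin criterion \cite{DQZ06} and the Mordukhovich criterion \cite{Mor93} compute the Lipschitz modulus from the tangents and the normals of the graph. Pang \cite{Pan11,Pan} refined this Lipschitz analysis to a first order analysis, and extended both criteria to his generalized derivatives. All the derivatives in this theory are positively homogeneous set-valued maps.

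For single-valued maps, the corresponding theory rests on linear maps. Rademacher's theorem supplies them almost everywhere, and their limits generate the Clarke Jacobian \cite{Cla83}. We ask what linear structure a Lipschitz \emph{set-valued} map must have. If $y$ solves a stable problem with parameter $x$, is there a matrix $A$ such that $y+Ah$ nearly solves the problem with parameter $x+h$?

\begin{defn}\label{def:derivs}
(Rescalings and linear derivatives) For $z=(x,y)\in\gph S$ and $t>0$, the \emph{rescaling} $S_{z,t}$ is defined by
\[
S_{z,t}(h):=\frac{S(x+th)-y}{t}.
\]
For a linear map $A:X\to Y$, let
\[
e(t):=\sup_{\|h\|\le1}d\big(Ah,S_{z,t}(h)\big).
\]
We call $A$ a \emph{sequential derivative} of $S$ at $z$ if $\liminf_{t\searrow0}e(t)=0$, and a \emph{full derivative} if $\lim_{t\searrow0}e(t)=0$.
\end{defn}

The \emph{graphical derivative} $DS(x\mid y)$ is the map whose graph is the outer limit of $\gph S_{z,t}$ as $t\searrow0$. Hence a sequential derivative satisfies
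\[
Ah\in DS(x\mid y)(h)\quad\text{for all }h\in X.
\]
A full derivative is the same thing as the Fr\'echet derivative at $x$ of a local selection of $S$ through $(x,y)$.

The earlier results known to us need more than the Lipschitz property. A Lipschitz map with compact convex values in $\R^m$ has the Lipschitz Steiner selection \cite[Section 9.4]{AF90}, to which Rademacher's theorem applies. Daniilidis and Quincampoix \cite{DQ} prove that the graphical derivative is almost everywhere a convex process for two classes of convex-valued maps. There is a Rademacher theorem for Almgren's $Q$-valued functions \cite[Theorem 1.13]{DS11}, and generic results hold for semi-algebraic maps \cite{DP11}. Gfrerer and Outrata \cite{GO} build a calculus on subspaces contained in graphs of derivatives, which are available when the graph is a Lipschitz manifold. David and Eriksson-Bique \cite{DE} find subspaces in the tangents of sets that carry a suitable measure decomposing along independent families of curves.

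A general Lipschitz map comes with no such structure. Even $re^{i\theta}\mapsto\{\pm re^{i\theta/2}\}$ has no continuous selection near the origin, and branching of this kind can occur at arbitrarily small scales throughout the graph. Schioppa \cite{Sch} used repeated branching to construct unrectifiable normal currents.

\subsection{Contributions of this paper}

We prove three linearization theorems that assume nothing about the shape of the values.

The first, Theorem \ref{thm:uniform}, says that a $\kappa$-Lipschitz map between Hilbert spaces, one of them finite dimensional, has an approximate affine selection of slope at most $\kappa$ on a ball of definite size. For single-valued maps, approximation on balls of definite size is due to Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{BJLPS}.

The second, Theorem \ref{thm:rademacher}, is the Rademacher theorem. For all $x$ outside a $\sigma$-porous set and for generic $y\in S(x)$, there is a sequential derivative of norm at most $\lip S(x\mid y)$.

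The third, Theorem \ref{thm:jacobian}, holds at every point with the Aubin property. It expresses the convexified coderivative through linear maps, and so characterizes the generalized derivatives of \cite{Pan} by linear maps.

We then show that one cannot ask for full derivatives. Theorem \ref{thm:sheets} approximates a Lipschitz map by unions of smooth sheets, and the only restriction on their Jacobians comes from the coderivative. We deduce in Theorem \ref{thm:typical} that for $n,m\ge2$, a typical $1$-Lipschitz compact-valued map $\R^n\tto\R^m$ has no full derivative at any point of its graph.

\subsection{Preliminaries and notation}

All spaces are real Hilbert spaces, and linear maps carry the operator norm. We write $\B_r(x)$ for a closed ball and $\B$ for the closed unit ball. Limits of sets in finite dimensions are Painlev\'e--Kuratowski limits, and a \emph{graphical limit} of maps is a limit of their graphs. The limiting normal cone of $C$ at $z$ is $N_C(z)$, and the \emph{coderivative} is defined by
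\[
q\in D^*S(x\mid y)(u)\iff(q,-u)\in N_{\gph S}(x,y).
\]

\begin{defn}
\cite{Iof81,Pan11} (Generalized derivatives) A \emph{prefan} is a positively homogeneous map $H:\R^n\tto\R^m$ with nonempty compact convex values such that $H(\B)$ is bounded. The map $S$ is \emph{pseudo strictly $H$-differentiable} at $(\bar x,\bar y)\in\gph S$ if for each $\delta>0$ there is a neighborhood $U\times V$ of $(\bar x,\bar y)$ such that
\[
S(x)\cap V\subset S(x')+H(x-x')+\delta\|x-x'\|\B\quad\text{for all }x,x'\in U.
\]
\end{defn}

We use three known facts. In the first two, $S:\R^n\tto\R^m$ has closed graph.
\begin{enumerate}
\item[(F1)] \cite[Theorem 9.40]{RW98} If $S$ has the Aubin property at $(x,y)$, then
\[
\lip S(x\mid y)=\max\{\|q\|\mid q\in D^*S(x\mid y)(u),\ \|u\|\le1\}.
\]
\item[(F2)] \cite[Theorem 5.4]{Pan} For a prefan $H$, the map $S$ is pseudo strictly $H$-differentiable at $(x,y)$ if and only if
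\[
\min_{w\in H(p)}\ip uw\le\ip qp\quad\text{for all }p,\ u\text{ and }q\in D^*S(x\mid y)(u).
\]
\item[(F3)] \cite[Theorem 4.18, Section 4I, Exercise 6.18]{RW98} The closed subsets of a Euclidean space, the empty set included, form a compact metrizable space. If closed sets $C_k$ converge to $C$ and $\nu\in N_C(z)$, then along a subsequence there are $z_k\in C_k$ and $\nu_k\in N_{C_k}(z_k)$ with $(z_k,\nu_k)\to(z,\nu)$.
\end{enumerate}

\section{A first linearization: Affine pieces of definite size}\label{sec:first}

All our positive results come from Theorem \ref{thm:uniform} and the lemmas used to prove it.

\begin{defn}
(Affine pieces) An \emph{$\epsilon$-affine piece} of $S:X\tto Y$ is a quadruple $(x,y,r,A)$, where $y\in S(x)$, $r>0$ and $A:X\to Y$ is bounded and linear, such that
\[
d\big(y+Ah,S(x+h)\big)\le\epsilon r\quad\text{whenever }\|h\|\le r.
\]
\end{defn}

\begin{thm}\label{thm:uniform}
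(Uniform affine approximation) For every integer $N\ge0$ and every $\epsilon>0$, there is $\delta=\delta(N,\epsilon)>0$ with the following property. Let $X$ and $Y$ be Hilbert spaces with $\min(\dim X,\dim Y)\le N$, and let $\kappa,R>0$. Suppose that $\bar y\in S(\bar x)$ and that $S:X\tto Y$ is $\kappa$-Lipschitz on $\B_R(\bar x)\times\B_{\kappa R}(\bar y)$. Then $S$ has a $\kappa\epsilon$-affine piece $(x,y,r,A)$ with
\[
\B_r(x)\subset\B_R(\bar x),\qquad y\in\B_{\kappa R}(\bar y),\qquad r\ge\delta R,\qquad\|A\|\le\kappa.
\]
\end{thm}

As in \cite{Pre90,BJLPS}, we begin where the Lipschitz constant is nearly attained. In the limit, this gives a line in the graph. For a set-valued map, the rest of the graph need not be invariant along this line. The key step, Lemma \ref{lem:split}, is that the parallel lines lying in a supporting hyperplane form a Lipschitz map of their own, with the same constant and one dimension fewer on each side. It is inspired by the splitting theorem of Cheeger and Gromoll \cite{CG71}.

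\subsection{Limits of Lipschitz maps}

Since one of the dimensions is unbounded, we take limits with ultraproducts \cite{Hei80}. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and say that a statement holds \emph{for most $k$} if it holds on a set in $\mathcal U$.

For Hilbert spaces $Z_k$, the ultraproduct $[Z_k]$ is the space of bounded sequences $(z_k)$, with $z_k\in Z_k$, modulo those with $\lim_{\mathcal U}\|z_k\|=0$. It is a Hilbert space with inner product $\ip{[z_k]}{[z_k']}=\lim_{\mathcal U}\ip{z_k}{z_k'}$. If $\dim Z_k\le N$ for most $k$, then $\dim[Z_k]\le N$.

For $C_k\subset Z_k$, the \emph{limit set} $[C_k]$ consists of the points $[z_k]$ with $z_k\in C_k$ for most $k$. Choosing almost nearest points shows that
\begin{equation}\label{eq:dist}
d([z_k],[C_k])=\lim_{\mathcal U}d(z_k,C_k),
\end{equation}
and that this distance is attained if it is finite. In particular, limit sets are closed. Closed balls, closed hyperplanes and translates of limit sets are limit sets.

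Suppose that $S_k:X_k\tto Y_k$ satisfies $0\in S_k(0)$ and is $1$-Lipschitz on $k\B\times k\B$. By \eqref{eq:dist}, the formula
\[
T([x_k]):=[S_k(x_k)]
\]
does not depend on the representative $(x_k)$, and defines a $1$-Lipschitz map $T:[X_k]\tto[Y_k]$. We call $T$ the \emph{limit map} of $(S_k)$. Its graph is closed. When $X_k=\R^n$ and $Y_k=\R^m$, it is the graphical limit of a subsequence of $(S_k)$.

\begin{lem}\label{lem:limits}
(Properties of limits)
\begin{enumerate}
\item[(a)] Let $C^1,C^2,\dots$ be limit sets in $[Z_k]$. If a bounded sequence $(w^j)$ satisfies $\lim_{j}d(w^j,C^i)=0$ for each $i$, then $\bigcap_iC^i\ne\emptyset$.
\item[(b)] Suppose the limit map of $(S_k)$ has an $\epsilon$-affine piece $(x,y,r,A)$, where $\epsilon>0$ and $A$ has finite rank. Then for most $k$, the map $S_k$ has a $2\epsilon$-affine piece $(x_k,y_k,r,A_k)$, where $\|A_k\|=\|A\|$ and the sequence $(x_k,y_k)$ is bounded.
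\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(a)} Write $C^i=[C^i_k]$ and fix $M>\sup_j\|w^j\|$. For each $l$, it is true for most $k$ that some $w\in Z_k$ has $\|w\|\le M$ and $d(w,C_k^i)<1/l$ for all $i\le l$. Let $l(k)$ be the largest $l\le k$ for which such a point exists, and let $w_k$ be such a point. If there is none, put $l(k)=0$ and $w_k=0$. Then $\lim_{\mathcal U}l(k)=\infty$, so $[w_k]$ lies in every $C^i$ by \eqref{eq:dist}.

\textbf{(b)} Write $x=[x_k]$ and $y=[y_k]$ with $y_k\in S_k(x_k)$ for most $k$. Take a singular value decomposition $A=\sum_is_i\ip{p^i}{\cdot}v^i$. By the Gram--Schmidt process, the finite orthonormal families $(p^i)$ and $(v^i)$ have representatives that are orthonormal for most $k$. These give maps $A_k$ with $\|A_k\|=\|A\|$ and $A[h_k]=[A_kh_k]$. If the conclusion failed, then for most $k$ there would be $h_k$ with $\|h_k\|\le r$ and $d(y_k+A_kh_k,S_k(x_k+h_k))>2\epsilon r$. By \eqref{eq:dist}, the vector $[h_k]$ would contradict the hypothesis.
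\end{proof}

\subsection{Splitting off a line}

\begin{lem}\label{lem:line}
(An extremal line) Suppose the least Lipschitz constant of $S:X\tto Y$ is $1$. Then there are a limit map $T$ of rescalings of $S$ and unit vectors $p$ and $v$ such that
\begin{subequations}\label{eq:extremal}
\begin{align}
&\ip vy\le\ip px\quad\text{for all }(x,y)\in\gph T,\label{eq:half}\\
&tv\in T(tp)\quad\text{for all }t\in\R.\label{eq:line}
\end{align}
\end{subequations}
\end{lem}

\begin{proof}
Fix $k\ge1$. There are $x\ne x'$ and $y\in S(x)$ with $d(y,S(x'))\ge(1-k^{-4}/2)\|x-x'\|$. Translating and dilating the graph, we obtain a $1$-Lipschitz map $S_k$, a unit vector $p_k$ and a point $y^k\in S_k(kp_k)$ with
\begin{equation}\label{eq:far}
d\big(y^k,S_k(-kp_k)\big)\ge2k-k^{-3}.
\end{equation}
For $i=k-1,\dots,-k$ in turn, choose $y^i\in S_k(ip_k)$ with $\|y^{i+1}-y^i\|\le1+k^{-4}$. After a translation in $Y$ we have $y^0=0$, and then $S_k$ is a rescaling of $S$.

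Let $v_k$ be the unit vector in the direction of $y^k-y^{-k}$. By \eqref{eq:far},
\[
\sum_{i=-k}^{k-1}\|y^{i+1}-y^i-v_k\|^2\le2k(1+k^{-4})^2-2\|y^k-y^{-k}\|+2k\le8k^{-3}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:straight}
\|y^i-iv_k\|\le3/k\quad\text{for }|i|\le k.
\end{equation}
For any $\eta\in S_k(\xi)$, we combine \eqref{eq:far}, \eqref{eq:straight} and the Lipschitz property to get
\begin{align*}
2k-k^{-3}&\le\frac3k+\|kv_k-\eta\|+\|kp_k+\xi\|\\
&\le\frac3k+2k-\ip{v_k}\eta+\ip{p_k}\xi+\frac{\|\xi\|^2+\|\eta\|^2}{2k}.
\end{align*}
Let $T$ be the limit map of $(S_k)$, and let $p=[p_k]$ and $v=[v_k]$. The last inequality gives \eqref{eq:half}, and \eqref{eq:straight} gives \eqref{eq:line} for integers. For real $t$, take an integer $i>t$ and a point $y\in T(tp)$ with $\|y-iv\|\le i-t$. Since $\ip vy\le t$, we must have $y=tv$.
\end{proof}

\begin{lem}\label{lem:split}
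(Splitting) Let $T$ be a limit map satisfying \eqref{eq:extremal}. Define $T_0:p^\perp\tto v^\perp$ by
\[
T_0(h):=\{w\in v^\perp\mid w+tv\in T(h+tp)\text{ for all }t\in\R\}.
\]
Then $T_0$ is $1$-Lipschitz.
\end{lem}

\begin{proof}
We have $0\in T_0(0)$. Moving the origin to another point of $\gph T_0$ preserves \eqref{eq:extremal}, and the values of $T$ remain limit sets. It is therefore enough to find, for each $h\in p^\perp$, some $w\in T_0(h)$ with $\|w\|\le\|h\|$.

\textbf{Step 1: Leaving the line from far away.} Fix an integer $j\ge1$ and put $t=j+j^3$. Since $tv\in T(tp)$, there is a point $y=av+w^j\in T(h+jp)$, where $w^j\perp v$, such that
\[
(t-a)^2+\|w^j\|^2\le j^6+\|h\|^2.
\]
By \eqref{eq:half}, $a\le j$. As $t-a=j^3+(j-a)$, we obtain
\begin{equation}\label{eq:deficit}
\|w^j\|\le\|h\|\quad\text{and}\quad0\le j-a\le\frac{\|h\|^2}{2j^3}.
\end{equation}

\textbf{Step 2: Continuing parallel to the line.} Let $s\le j$ and $\tau=j-s$. Choose $y'\in T(h+sp)$ with $\|y'-y\|\le\tau$. By \eqref{eq:half}, $\ip v{y'}\le s$, so
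\[
\|y'-y+\tau v\|^2\le2\tau^2+2\tau(s-a)=2\tau(j-a).
\]
Since $y-\tau v=w^j+sv-(j-a)v$, it follows that
\[
d\big(w^j,T(h+sp)-sv\big)\le(j-a)+\sqrt{2(j-s)(j-a)}.
\]
For fixed $s$, the right hand side tends to $0$ as $j\to\infty$, by \eqref{eq:deficit}.

\textbf{Step 3: Passing to the limit.} Apply Lemma \ref{lem:limits}(a) to the sets $v^\perp$, $\|h\|\B$ and $T(h+sp)-sv$ for $s\in\mathbb Q$. We get $w\perp v$ with $\|w\|\le\|h\|$ and $w+sv\in T(h+sp)$ for all rational $s$. Since $\gph T$ is closed, $w\in T_0(h)$.
\end{proof}

\begin{prop}\label{prop:global}
(Existence of affine pieces) Suppose $\min(\dim X,\dim Y)<\infty$ and $S:X\tto Y$ is $\kappa$-Lipschitz. Then for every $\epsilon>0$, the map $S$ has an $\epsilon$-affine piece with $\|A\|\le\kappa$.
\end{prop}

\begin{proof}
We use induction on $\min(\dim X,\dim Y)$. If $S$ is $0$-Lipschitz, take $A=0$. This includes the case where one of the spaces is $\{0\}$. Otherwise, multiply $S$ by a constant so that its least Lipschitz constant is $1$, and take $T$ and $T_0$ from Lemmas \ref{lem:line} and \ref{lem:split}.

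By induction, $T_0$ has an $(\epsilon/2)$-affine piece $(h_0,w_0,r,A_0)$ with $\|A_0\|\le1$. Define
\begin{equation}\label{eq:extend}
A(h+tp):=A_0h+tv\quad\text{for }h\in p^\perp\text{ and }t\in\R.
\end{equation}
Both sums are orthogonal, so $\|A\|=1$. Since $T_0(h)+tv\subset T(h+tp)$, the quadruple $(h_0,w_0,r,A)$ is an $(\epsilon/2)$-affine piece of $T$. By Lemma \ref{lem:limits}(b), some rescaling of $S$ has an $\epsilon$-affine piece whose linear part has norm $1$. Hence so does $S$.
\end{proof}

\begin{proof}
\textbf{[Theorem \ref{thm:uniform}]} We may assume that $\kappa=1$ and $(\bar x,\bar y)=(0,0)$. Suppose that for each $k$, the value $\delta=k^{-2}$ fails for some map $S_k$. After a dilation, the corresponding radius is $R=k$. By Proposition \ref{prop:global}, the limit map of $(S_k)$ has an $(\epsilon/2)$-affine piece with $\|A\|\le1$. By Lemma \ref{lem:limits}(b), most $S_k$ have an $\epsilon$-affine piece $(x_k,y_k,r,A_k)$ with $\|A_k\|\le1$, with $r$ independent of $k$, and with $(x_k,y_k)$ bounded. For large $k$ we have $r\ge1/k=\delta R$, $\B_r(x_k)\subset k\B$ and $y_k\in k\B$. This contradicts the choice of $S_k$.
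\end{proof}

We record an exact finite dimensional version for Section \ref{sec:third}. A \emph{zoom} of $S:\R^n\tto\R^m$ is a graphical limit of rescalings $S_{z_k,t_k}$, where $z_k\in\gph S$ and $t_k>0$ are arbitrary. A rescaling of a zoom is a zoom. By a diagonal argument, so is a zoom of a zoom.

\begin{cor}\label{cor:zoom}
(Exact linear selections) Suppose $S:\R^n\tto\R^m$ is Lipschitz with least constant $\kappa>0$. Then there are a zoom $T$ of $S$, a matrix $A$ and a unit vector $u$ such that $\|A\|=\|A^Tu\|=\kappa$ and
\begin{equation}\label{eq:supported}
Ax\in T(x)\subset\{y\mid\ip uy\ge\ip u{Ax}\}\quad\text{for all }x\in\R^n.
\end{equation}
\end{cor}

\begin{proof}
Assume $\kappa=1$, and let $T'$, $p$ and $v$ be given by Lemma \ref{lem:line}. The proof of Proposition \ref{prop:global} gives $k^{-2}$-affine pieces $(h_k,w_k,r_k,A_k)$ of $T'$ with $h_k\perp p$ and $w_k\perp v$. By \eqref{eq:extend}, $\|A_k\|=1$ and $A_k^Tv=p$. The rescaling $T_k$ of $T'$ at $(h_k,w_k)$ with scale $r_k/k$ still satisfies \eqref{eq:half}, and $d(A_kx,T_k(x))\le1/k$ for $\|x\|\le k$. Pass to a subsequence with $T_k\to T$ and $A_k\to A$, and put $u=-v$.
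\end{proof}

\section{A second linearization: Extending Rademacher's theorem}

A set $E\subset\R^n$ is \emph{porous} if there is $c>0$ such that, for each $x\in E$ and all small $R$, the ball $\B_R(x)$ contains a ball of radius $cR$ disjoint from $E$. A countable union of porous sets is \emph{$\sigma$-porous}. Such a set is meager, and it has measure zero by the Lebesgue density theorem.

\begin{thm}\label{thm:rademacher}
(Rademacher theorem for set-valued maps) Let $S:\R^n\tto\R^m$ have closed graph, and let $\Omega(x)$ be the set of $y\in S(x)$ such that $S$ has the Aubin property at $(x,y)$. There is a $\sigma$-porous set $E\subset\R^n$ such that the following holds for every $x\notin E$. For all $y$ in a dense $G_\delta$ subset of $\Omega(x)$, the map $S$ has a sequential derivative $A$ at $(x,y)$ with
\[
\|A\|\le\lip S(x\mid y).
\]
In particular, $Ah\in DS(x\mid y)(h)$ for all $h\in\R^n$.
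\end{thm}

\begin{proof}
Consider the countably many tuples $\alpha=(U,V,\kappa,j)$ in which $U$ and $V$ are open balls with rational centers and radii, $\kappa>0$ is rational, $j\ge1$ is an integer, and $S$ is $\kappa$-Lipschitz on $U\times V$. For $x\in U$, let $O_\alpha(x)$ be the set of $y\in S(x)\cap V$ for which there are $r\in(0,1/j)$ and $A$ with $\|A\|\le\kappa$ and
\begin{equation}\label{eq:good}
\sup_{\|h\|\le r}d\big(y+Ah,S(x+h)\big)<r/j.
\end{equation}
The left hand side is continuous in $y$, so $O_\alpha(x)$ is open in $S(x)$. Put
\[
E_\alpha:=\{x\in U\mid S(x)\cap V\ne\emptyset\text{ and }O_\alpha(x)=\emptyset\}.
\]

\textbf{Step 1: Each $E_\alpha$ is porous.} Choose $\epsilon>0$ with $4\kappa\epsilon<1/j$, and let $\delta=\delta(n,\epsilon)$. Let $\bar x\in E_\alpha$ and $\bar y\in S(\bar x)\cap V$. For small $R$, Theorem \ref{thm:uniform} gives a $\kappa\epsilon$-affine piece $(x,y,r,A)$ with $\B_r(x)\subset\B_R(\bar x)$ and $r\ge\delta R$. For any $x'\in\B_{r/2}(x)$, choose $y'\in S(x')$ within $\kappa\epsilon r$ of $y+A(x'-x)$. Then
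\[
d\big(y'+Ah,S(x'+h)\big)\le2\kappa\epsilon r<\frac{r/2}{j}\quad\text{for }\|h\|\le r/2.
\]
Also $\|y'-\bar y\|\le(2+\epsilon)\kappa R$. So $y'\in O_\alpha(x')$ once $R$ is small, and $\B_{r/2}(x)$ misses $E_\alpha$.

\textbf{Step 2: A category argument in each value.} Let $E=\bigcup_\alpha E_\alpha$ and fix $x\notin E$. If $x\in U$, then $O_\alpha(x)$ is dense in $S(x)\cap V$, because we may replace $V$ in $\alpha$ by any smaller rational ball. The set $\Omega(x)$ is open in $S(x)$, so it is a Baire space. Hence it has a dense $G_\delta$ subset that avoids all the nowhere dense sets $(S(x)\cap V)\setminus O_\alpha(x)$ with $x\in U$.

Let $y$ be in this subset. For each $j$, choose $\alpha=(U,V,\kappa,j)$ with $(x,y)\in U\times V$ and $\kappa<\lip S(x\mid y)+1/j$. Then $y\in O_\alpha(x)$, so \eqref{eq:good} holds for some $r_j<1/j$ and some $A_j$ with $\|A_j\|\le\kappa$. Any cluster point of $(A_j)$ is the required sequential derivative.
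\end{proof}

\section{A third linearization: Extending the Clarke Jacobian}\label{sec:third}

By \cite[Theorems 5.4 and 5.8]{Pan}, the convexified coderivative and the family of generalized derivatives determine each other. We now show that both are determined by linear maps. Throughout this section, $S:\R^n\tto\R^m$ has closed graph and has the Aubin property at $\bar z=(\bar x,\bar y)$, and $\kappa:=\lip S(\bar x\mid\bar y)$.

\begin{defn}
(Blow-ups and Jacobians) A \emph{blow-up} of $S$ at $\bar z$ is a graphical limit of rescalings $S_{z_k,t_k}$ with $z_k\to\bar z$ and $t_k\to0$. For $u\in\R^m$, let $\J(u)$ be the set of matrices $A$ such that \eqref{eq:supported} holds for some blow-up $T$.
\end{defn}

Thus $A\in\J(u)$ means that, for some blow-up $T$, the point $Ax$ solves the problem $\min_{y\in T(x)}\ip uy$ for every value of the parameter $x$. Every blow-up is $\kappa$-Lipschitz and has $0\in T(0)$. By a diagonal argument, a zoom of a blow-up is a blow-up.

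\begin{thm}\label{thm:jacobian}
(Jacobian formula)
\begin{enumerate}
\item[(a)] If $\kappa>0$, there are a unit vector $u$ and $A\in\J(u)$ with $\|A\|=\|A^Tu\|=\kappa$. If $\kappa=0$, then $0\in\J(0)$.
\item[(b)] For every $u_0\in\R^m$,
\[
\co D^*S(\bar x\mid\bar y)(u_0)=\co\Big(\limsup_{u\to u_0}\{A^Tu\mid A\in\J(u)\}\Big).
\]
\item[(c)] For a prefan $H$, the map $S$ is pseudo strictly $H$-differentiable at $\bar z$ if and only if
\[
\min_{w\in H(p)}\ip uw\le\ip u{Ap}\quad\text{for all }p\in\R^n,\ u\in\R^m\text{ and }A\in\J(u).
\]
\end{enumerate}
\end{thm}

\begin{proof}
We first observe that $q\in D^*S(\bar x\mid\bar y)(u)$ if and only if some blow-up $T$ satisfies
\begin{equation}\label{eq:support}
\ip uy\ge\ip qx\quad\text{for all }(x,y)\in\gph T.
\end{equation}
Indeed, \eqref{eq:support} makes $(q,-u)$ normal to $\gph T$ at the origin, and then (F3) shows that it lies in $N_{\gph S}(\bar z)$. Conversely, take regular normals $\nu_k\to(q,-u)$ to $\gph S$ at points $z_k\to\bar z$. Choose $t_k\to0$ so that $\ip{\nu_k}\cdot\le1/k$ on $k\B\cap\gph S_{z_k,t_k}$, and pass to a convergent subsequence.

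\textbf{(a)} The case $\kappa=0$ is clear. If $\kappa>0$, then (F1) gives a blow-up $T$ satisfying \eqref{eq:support} with $\|u\|=1$ and $\|q\|=\kappa$. Since $d(0,T(x))\ge\ip qx$, the least Lipschitz constant of $T$ is $\kappa$. Apply Corollary \ref{cor:zoom} to $T$.

\textbf{(b)} By the observation above, $A^Tu\in D^*S(\bar x\mid\bar y)(u)$ whenever $A\in\J(u)$. The coderivative has closed graph, so the right hand side is contained in the left. Both sides are compact by (F1), and both equal $\{0\}$ if $u_0=0$.

By homogeneity, we may now assume $\|u_0\|=1$. Fix $q_0\in D^*S(\bar x\mid\bar y)(u_0)$ and a unit vector $p_0\in\R^n$. By the separation theorem, it is enough to prove the following claim and let $M\to\infty$.

\textbf{Claim:} For each $M>2\kappa$, there are a unit vector $u$ and $A\in\J(u)$ with
\begin{equation}\label{eq:claim}
\ip u{u_0}\ge1-\frac{2\kappa}M\quad\text{and}\quad\ip{A^Tu}{p_0}\ge\ip{q_0}{p_0}-\frac{\kappa^2}{2(M-2\kappa)}.
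\end{equation}

Take a blow-up $T$ satisfying \eqref{eq:support} for $(q_0,u_0)$, and define
\[
Q(x):=T(x)+\R_+u_0\quad\text{and}\quad P(x):=Q(x)+M\ip{p_0}xu_0.
\]
The map $Q$ is $\kappa$-Lipschitz, and $P$ is Lipschitz with least constant
\[
\kappa_M\ge d(0,P(p_0))\ge M+\ip{q_0}{p_0}>0.
\]
Apply Corollary \ref{cor:zoom} to $P$, and then subtract the linear map $x\mapsto M\ip{p_0}xu_0$. We obtain a zoom $Q'=\lim_kQ_{z_k,t_k}$, a unit vector $u$ and a matrix $A$ such that
\begin{equation}\label{eq:Qprime}
Ax\in Q'(x)\subset\{y\mid\ip uy\ge\ip u{Ax}\}\quad\text{for all }x,
\end{equation}
and such that $\|q+Mcp_0\|=\kappa_M$, where $q:=A^Tu$ and $c:=\ip u{u_0}$.

Since $\R_+u_0\subset Q'(0)$, we have $c\ge0$. Since $\ip qx\le d(0,Q'(x))\le\kappa\|x\|$, we have $\|q\|\le\kappa$. Therefore $M-\kappa\le\kappa_M\le\kappa+Mc$. This is the first inequality in \eqref{eq:claim}, and it shows that $c>0$. The second follows from
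\[
M+\ip{q_0}{p_0}\le\|q+Mcp_0\|\le Mc+\ip q{p_0}+\frac{\kappa^2}{2Mc}.
\]

It remains to show that $A\in\J(u)$. Pass to a subsequence so that $C_k:=(\gph T-z_k)/t_k$ converges to a set $C\subset\gph Q'$. Let $\zeta\in\gph A$. By \eqref{eq:Qprime}, there are $\zeta_k\in C_k$ and $s_k\ge0$ with $\zeta_k+s_k(0,u_0)\to\zeta$. The points
\[
\zeta_k+\big(s_k-\min(s_k,1)\big)(0,u_0)
\]
also lie in $\gph Q_{z_k,t_k}$. So any cluster value $s$ of $\min(s_k,1)$ satisfies $\zeta-s(0,u_0)\in\gph Q'$. As $c>0$, \eqref{eq:Qprime} forces $s=0$. Thus $\zeta_k\to\zeta$, and $\gph A\subset C$.

In particular $0\in C$, so we can move $z_k$ by $o(t_k)$ onto $\gph T$ without changing the limit. Hence $C$ is the graph of a zoom of $T$, which is a blow-up of $S$. Together with \eqref{eq:Qprime}, this gives $A\in\J(u)$.

\textbf{(c)} For fixed $p$, the inequality in (F2) is preserved under limits in $(u,q)$ and under convex combinations in $q$. So (c) follows from (b).
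\end{proof}

\begin{rem}
(The single-valued case) If $S=f$ is a Lipschitz function, then $\J(u)$ is the compact set of linear blow-ups of $f$, whatever $u$ is. This set contains all limits of Jacobians of $f$ at points tending to $\bar x$, and each of its members is a limit of averages of such Jacobians. Its convex hull is therefore the Clarke Jacobian $\partial f(\bar x)$, and (b) becomes the classical formula $\co D^*f(\bar x)(u)=\partial f(\bar x)^Tu$. For general $S$, we do not know whether the outer limit in (b) can be omitted.
\end{rem}

\section{Approximation by smooth sheets}

A Lipschitz function can be smoothed by convolution. This section gives a substitute for set-valued maps, in which there is much more freedom to choose the Jacobians.

\begin{defn}
(Sheeted maps) A \emph{sheet} is the graph of a $\mathcal C^\infty$ function $f:\R^n\to\R^m$ restricted to a compact cube $K$. A map is \emph{sheeted} if its graph is the union of a nonempty, locally finite family of sheets $(f_i,K_i)$, and each point $(x,y)$ of the graph lies on some sheet with $x\in\operatorname{int}K_i$. Its \emph{slopes at $(x,y)$} are the matrices $\nabla f_i(x)$ of all sheets of the family that contain $(x,y)$.
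\end{defn}

The next lemma is an elementary case of the continuation argument in \cite[Lemma 2.3]{Pan}.

\begin{lem}\label{lem:continue}
(From local to global) Let $S:\R^n\tto\R^m$ have closed graph, and let $\mathcal C$ be a compact convex set of matrices. Suppose that for each $(x,y)\in\gph S$, the inclusion $y\in S(x')+\mathcal C(x-x')$ holds for all $x'$ near $x$. Then it holds for all $x'$. This applies in particular to a sheeted map with all slopes in $\mathcal C$.
\end{lem}

\begin{proof}
Put $p=x'-x$. The set of $t\in[0,1]$ with $y\in S(x+tp)-t\,\mathcal Cp$ is closed and contains $0$. If it contains some $t<1$, then it contains a larger number, by the hypothesis and the convexity of $\mathcal Cp$. So it contains $1$. A sheeted map has closed graph, and it satisfies the hypothesis by integration along a sheet.
\end{proof}

\begin{thm}\label{thm:sheets}
(Smooth approximation with prescribed slopes) Let $\D$ be a nonempty, compact, connected set of $m\times n$ matrices. Let $S:\R^n\tto\R^m$ be Lipschitz with closed graph, and suppose that
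\begin{equation}\label{eq:generated}
D^*S(x\mid y)(u)\subset\{A^Tu\mid A\in\D\}\quad\text{for all }(x,y)\in\gph S\text{ and }u\in\R^m.
\end{equation}
Then for every $\epsilon>0$, there is a sheeted map $S'$ such that:
\begin{enumerate}
\item[(a)] The Pompeiu--Hausdorff distance between $S(x)$ and $S'(x)$ is at most $\epsilon$ for all $x$.
\item[(b)] For each $z\in\gph S'$, there are $A_0,\dots,A_n\in\D$ such that every slope of $S'$ at $z$ is within $\epsilon$ of one of them.
\end{enumerate}
\end{thm}

\begin{proof}
Let $G=\gph S$, and let $\kappa$ be both a Lipschitz constant for $S$ and a bound for the norms in $\D$. Dilating $G$ preserves the hypotheses, and dilations do not change slopes. So it is enough to obtain (b), together with (a) with $\epsilon$ replaced by a constant that depends only on $\epsilon$, $\D$, $\kappa$, $n$ and $m$.

Fix $\gamma\in(0,1]$, to be chosen in terms of $\epsilon$ and $n$, and let $\gamma'=\gamma/(12\sqrt n)$. Choose a finite set $\D_0\subset\D$ that is $\gamma'$-dense in $\D$, and a lattice $\Lambda$ that is $\gamma'$-dense in $\R^m$. A \emph{jet over $a$} is a triple
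\[
\sigma=(a,b,A)\in\mathbb Z^n\times\Lambda\times\D_0.
\]
Its \emph{position} is $(a,b)$, and we write $f_\sigma(x):=b+A(x-a)$. We say that $\sigma'=(a',b',A')$ \emph{follows} $\sigma$ if
\[
\|a'-a\|_\infty\le2,\qquad\|b'-f_\sigma(a')\|\le\gamma,\qquad\|A'-A\|\le\gamma.
\]
In that case the two positions differ by at most $c_1:=2\sqrt n(1+\kappa)+1$.

\textbf{Step 1: A family of jets that stays near $G$.} We construct a set $\Sigma$ of jets with these properties:
\begin{enumerate}
\item[(i)] If $\sigma\in\Sigma$ lies over $a$, and $a'\in\mathbb Z^n$ has $\|a'-a\|_\infty\le2$, then some jet of $\Sigma$ over $a'$ follows $\sigma$.
\item[(ii)] $\Sigma$ contains every jet whose position is within $1$ of $G$. All positions of jets of $\Sigma$ are within a constant of $G$, and this constant does not depend on $S$.
\end{enumerate}
We use the extremal aiming method of differential games \cite{KS88}. In one \emph{move}, an opponent picks $a'$ as in (i), and we pick a jet over $a'$ that follows the current one. Let $N_1$ be the number of elements of $\D_0$, choose an integer $N_2$ with
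\[
\frac{N_2\gamma}{4(1+\kappa)}\ge N_1c_1+1,
\]
and put $N=N_1+N_2$ and $\rho=Nc_1+(Nc_1)^2$. We claim that if the starting position $z_0$ is within $\rho$ of $G$, then we can ensure that the position $z_N$ after $N$ moves is again within $\rho$ of $G$.

If $\ell:=d(z_0,G)\le\rho-Nc_1$, any moves will do. Otherwise $\ell>(Nc_1)^2$. Let $w$ be a point of $G$ nearest to $z_0$. The unit vector $\nu=(z_0-w)/\ell$ is normal to $G$ at $w$. By \eqref{eq:generated}, $\nu=(\bar A^Tu,-u)$ for some $\bar A\in\D$, and hence $\|u\|\ge1/(1+\kappa)$. Choose $A_*\in\D_0$ within $\gamma'$ of $\bar A$.

Since $\D$ is connected, any two elements of $\D_0$ are joined by a chain in $\D_0$ with steps of length at most $2\gamma'\le\gamma$. We spend the first $N_1$ moves changing the matrix to $A_*$, each time taking $b'$ within $\gamma'$ of $f_\sigma(a')$. In each remaining move we keep $A_*$, and take $b'$ within $\gamma'$ of $f_\sigma(a')+\frac\gamma2u/\|u\|$. Such a move from $z$ to $z'$ satisfies
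\begin{align*}
\ip\nu{z'-z}&=\ip u{(\bar A-A_*)(a'-a)}-\ip u{b'-f_\sigma(a')}\\
&\le\|u\|\Big(2\sqrt n\gamma'-\frac\gamma2+\gamma'\Big)\le-\frac{\gamma}{4(1+\kappa)}.
\end{align*}
Therefore $\ip\nu{z_N-z_0}\le-1$, and
\[
\|z_N-w\|^2\le\ell^2-2\ell+(Nc_1)^2\le\rho^2.
\]
This proves the claim.

Fix such a strategy for every starting jet within $\rho$ of $G$, and let $\Sigma$ consist of all jets that occur in the resulting plays. Every play can be continued or, at its end, restarted. This gives (i). Property (ii) holds with the constant $\rho+Nc_1$.

\textbf{Step 2: Gluing the jets.} For each $\sigma\in\Sigma$, take a vector $v_\sigma\in\gamma\B$, to be chosen in Step 3, and let $g_\sigma=f_\sigma+v_\sigma$. Fix a smooth function $\chi:\R^n\to[0,1]$ with $\chi(x)=1$ for $\|x\|_\infty\le1$ and $\chi(x)=0$ for $\|x\|_\infty\ge2$. Whenever $\sigma,\sigma'\in\Sigma$ and $\sigma'=(a',b',A')$ follows $\sigma=(a,b,A)$, form the sheet
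\[
g_{\sigma\sigma'}(x):=\chi(x-a')g_\sigma(x)+\big(1-\chi(x-a')\big)g_{\sigma'}(x),\qquad\|x-a'\|_\infty\le2.
\]
These sheets form a locally finite family. Let $\gph S'$ be their union.

Suppose $(x,y)$ lies on this sheet and $\|x-a'\|_\infty=2$, so that $y=g_{\sigma'}(x)$. Choose $a''\in\mathbb Z^n$ with $\|x-a''\|_\infty\le1/2$. The integer $\|a''-a'\|_\infty$ is at most $2$, so by (i) some $\sigma''\in\Sigma$ over $a''$ follows $\sigma'$. Then $g_{\sigma'\sigma''}(x)=y$, and $x$ is interior to the cube of this new sheet. Thus $S'$ is sheeted.

On the cube of $g_{\sigma\sigma'}$, we have $\|g_\sigma-g_{\sigma'}\|\le(3+2\sqrt n)\gamma$. By the product rule,
\begin{equation}\label{eq:slopes}
\|\nabla g_{\sigma\sigma'}-A\|\le c_2\gamma\quad\text{and}\quad\|\nabla g_{\sigma\sigma'}-A'\|\le c_2\gamma
\end{equation}
there, where $c_2$ depends only on $n$.

By (ii), all of $\gph S'$ lies within a constant of $G$. Since $d(y,S(x))\le(1+\kappa)d((x,y),G)$, each $S'(x)$ lies within a constant of $S(x)$. Conversely, let $y\in S(x)$, and choose $a\in\mathbb Z^n$ with $\|x-a\|_\infty\le1/2$. By the Lipschitz property and (ii), there is $\sigma=(a,b,A)\in\Sigma$ with $\|b-y\|\le\kappa\sqrt n+1$. This jet follows itself, and $g_{\sigma\sigma}(x)\in S'(x)$ is within a constant of $y$. This proves the required form of (a).

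\textbf{Step 3: General position.} Call $\{\sigma,\sigma'\}$ the \emph{label} of the sheet $g_{\sigma\sigma'}$. Consider $n+2$ sheets $g^0,\dots,g^{n+1}$ with pairwise disjoint labels, and let $v$ list the finitely many vectors $v_\sigma$ on which they depend. Adding the same vector to all $v_\sigma$ in one label translates that sheet and no other. Hence
\[
(x,v)\mapsto\big(g^i(x)-g^0(x)\big)_{i=1}^{n+1}
\]
is a smooth submersion. Its zero set is a manifold of codimension $(n+1)m>n$, so the projection of this set to the $v$ variables has measure zero.

Choose the $v_\sigma$ independently and uniformly in $\gamma\B$. There are only countably many tuples of sheets. So with probability one, no $n+2$ sheets with pairwise disjoint labels have a common point. Fix such a choice.

Given $z\in\gph S'$, take a maximal collection of sheets through $z$ with pairwise disjoint labels. It has at most $n+1$ members. Pick one jet from each of their labels, and list the matrices of these jets as $A_0,\dots,A_n$, with repetitions if needed. Every sheet through $z$ shares a jet with a member of the collection. By \eqref{eq:slopes}, its slope is within $(c_2+1)\gamma$ of some $A_i$. Taking $\gamma\le\epsilon/(c_2+1)$ gives (b).
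\end{proof}

For derivatives generated by matrices, we obtain another characterization of generalized differentiability.

\begin{cor}\label{cor:char}
(Generalized derivatives from smooth approximations) Let $\D$ be a nonempty compact convex set of matrices, and let $H(p):=\D p$. For a map $S:\R^n\tto\R^m$ with nonempty closed graph, the following are equivalent:
\begin{enumerate}
\item $S$ is pseudo strictly $H$-differentiable at every point of its graph.
\item $S$ is the uniform limit, in the Pompeiu--Hausdorff distance, of sheeted maps $S_k$ whose slopes are all within $1/k$ of $\D$.
\end{enumerate}
\end{cor}

\begin{proof}
Assume (1). Lemma \ref{lem:continue}, with $\mathcal C=\D+\B$, shows that $S$ is Lipschitz. By (F2) and the separation theorem, \eqref{eq:generated} holds. So Theorem \ref{thm:sheets} gives (2).

Assume (2). By Lemma \ref{lem:continue}, $S_k(x)\subset S_k(x')+H(x-x')+k^{-1}\|x-x'\|\B$. In the limit, $S(x)\subset S(x')+H(x-x')$ for all $x$ and $x'$.
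\end{proof}

\section{Examples}

We begin by showing that the sequential derivatives in Theorem \ref{thm:rademacher} cannot be replaced by full derivatives, even at a single point. Let $\mathcal S$ be the space of $1$-Lipschitz compact-valued maps $\R^n\tto\R^m$, with the topology of Pompeiu--Hausdorff convergence, uniformly on bounded sets. This space is completely metrizable.

\begin{thm}\label{thm:typical}
(Typical maps are nowhere differentiable) Let $n,m\ge2$. Every $S$ in a dense $G_\delta$ subset of $\mathcal S$ has the following property at every point $(x,y)\in\gph S$. The set of directions $p\in\R^n$ for which some $w\in\R^m$ satisfies
\begin{equation}\label{eq:derivable}
d\big(y+tw,S(x+tp)\big)=o(t)\quad\text{as }t\searrow0
\end{equation}
is contained in a finite union of proper subspaces. In particular, $S$ has no full derivative anywhere, and no selection of $S$ is directionally differentiable at any point.
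\end{thm}

\begin{proof}
\textbf{Step 1: Two incompatible sets of slopes.} Define
\begin{align*}
\D_1&:=\{vp^T\mid\|v\|=\|p\|=1\},\\
\D_2&:=\{\rho(v_1p_1^T+v_2p_2^T)\mid\rho\in[0,1],\ (v_1,v_2)\text{ and }(p_1,p_2)\text{ orthonormal}\}.
\end{align*}
Both sets are compact and connected, and consist of matrices of norm at most $1$. They are disjoint, because the rank is $1$ in $\D_1$ and is $0$ or $2$ in $\D_2$.

Let $\|u\|=1$ and $q=\rho p$, where $\rho\in[0,1]$ and $\|p\|=1$. Choosing a unit vector $v$ with $\ip vu=\rho$ gives $A\in\D_1$ with $A^Tu=q$. Choosing $v_1=u$ and $p_1=p$ gives such an $A$ in $\D_2$. So by (F1), every $S\in\mathcal S$ satisfies \eqref{eq:generated} for both $\D_1$ and $\D_2$.

\textbf{Step 2: Open dense sets.} For $\D\in\{\D_1,\D_2\}$ and $j\ge1$, let $\mathcal G_j(\D)$ be the set of $S\in\mathcal S$ with the following property. For every $z=(x,y)\in\gph S$ with $\|x\|\le j$, there are $t\in(0,1/j)$ and $A_0,\dots,A_n\in\D$ such that
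\begin{equation}\label{eq:planes}
\min_i\|w-A_ip\|<1/j\quad\text{for all }(p,w)\in\B\cap\gph S_{z,t}.
\end{equation}

This set is open. Otherwise, there are $S^k\to S\in\mathcal G_j(\D)$ such that the property fails for $S^k$ at a point $z_k$. Along a subsequence, $z_k\to z\in\gph S$. Take $t$ and $A_0,\dots,A_n$ that work for $S$ at $z$. There are points of $\B\cap\gph S^k_{z_k,t}$ that violate the inequality in \eqref{eq:planes}. A cluster point of these violates \eqref{eq:planes} for $S$, a contradiction.

The set is also dense. Given $S\in\mathcal S$ and $\epsilon<1/(2j)$, take $S'$ from Theorem \ref{thm:sheets}. It has compact values, and it is $(1+\epsilon)$-Lipschitz by Lemma \ref{lem:continue}. Thus $S'':=S'/(1+\epsilon)$ lies in $\mathcal S$, and it tends to $S$ as $\epsilon\to0$. At each $z\in\gph S''$, every slope is within $2\epsilon$ of one of $n+1$ matrices of $\D$. A small neighborhood of $z$ meets only the finitely many sheets through $z$. Hence \eqref{eq:planes} holds for all small $t$, and $S''\in\mathcal G_j(\D)$.

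\textbf{Step 3: Comparing the two sets of slopes.} Let $S$ lie in all the sets $\mathcal G_j(\D_1)$ and $\mathcal G_j(\D_2)$, and let $z\in\gph S$. For large $j$, take $t_j$ and $A_i^j\in\D_1$ as in \eqref{eq:planes}. Along a subsequence, $A_i^j\to A_i\in\D_1$ for each $i$.

Suppose $(p,w)$ satisfies \eqref{eq:derivable}. After scaling, we may assume $\|(p,w)\|<1$. There are $w_j\in S_{z,t_j}(p)$ with $w_j\to w$, so \eqref{eq:planes} gives $w=A_ip$ for some $i$. In the same way, there are $B_0,\dots,B_n\in\D_2$, independent of $(p,w)$, such that $w=B_lp$ for some $l$. Therefore
\[
p\in\bigcup_{i,l}\ker(A_i-B_l).
\]
Each kernel is a proper subspace because $\D_1\cap\D_2=\emptyset$.
\end{proof}

\begin{rem}
(Lipschitz selections) A map $S$ as in Theorem \ref{thm:typical} has no Lipschitz selection on any set $E$ of positive measure. Such a selection would extend to a Lipschitz function on $\R^n$, differentiable at some density point $x\in E$. Since $d(x+h,E)=o(\|h\|)$ and $S$ is Lipschitz, its derivative would be a full derivative of $S$.

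It follows that the condition $n,m\ge2$ is sharp. If $m=1$, then $x\mapsto\max S(x)$ is a Lipschitz selection, and if $n=1$, a Lipschitz selection exists by \cite{Her71}.
\end{rem}

\begin{example}
(Generic $y$ cannot be replaced by every $y$) We adapt an idea of Whitney \cite{Whi35}. Let $K\subset\R^2$ be the square of the middle thirds Cantor set, and define a surjection $\pi:K\to[0,1]$ by
\[
\pi\Big(\sum_{i\ge1}2a_i3^{-i},\sum_{i\ge1}2b_i3^{-i}\Big):=\sum_{i\ge1}(2a_i+b_i)4^{-i},\qquad a_i,b_i\in\{0,1\}.
\]
If the digits of $c$ and $c'$ first differ in place $i$, then $\|c-c'\|\ge3^{-i}$ and $|\pi(c)-\pi(c')|\le4^{1-i}$. So $\pi(c')-\pi(c)=o(\|c'-c\|)$. The map $S:\R\tto\R^3$ defined by
\[
S(x):=\{(c,|x-\pi(c)|)\mid c\in K\}
\]
is $1$-Lipschitz and compact-valued. For $x=\pi(c)$ and $y=(c,0)$, every vector in $DS(x\mid y)(p)$ has last coordinate $|p|$. Thus for every $x\in[0,1]$, there is some $y\in S(x)$ at which the graphical derivative contains no linear map.
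\end{example}

\begin{example}
(The convex hull in Theorem \ref{thm:jacobian} is needed) Let $S(x)=[|x|,\infty)$ and $\bar z=(0,0)$. The graph of a blow-up is a translate of $\gph S$, an upper half-plane with boundary of slope $\pm1$, or the whole plane. Hence $\J(u)=\{-1,1\}$ for $u>0$, while $D^*S(0\mid0)(1)=[-1,1]$.
\end{example}

\begin{example}
(Several sheets are needed even for a linear map) Identify $\R^2$ with $\mathbb C$, let $S$ be complex conjugation, and let $\D$ consist of the multiplications by complex numbers of modulus at most $1$. Then $\D p=\|p\|\B$. By Corollary \ref{cor:char}, conjugation is a uniform limit of sheeted maps whose slopes approach $\D$, so that the sheets are nearly holomorphic. No single-valued approximations of this kind exist, since their limit would be holomorphic.
\end{example}

\section{Applications}

We finish with consequences for metric regularity and for linear openness. A map $F$ is metrically regular at $y$ for $x\in F(y)$ exactly when $F^{-1}$ has the Aubin property at $(x,y)$, and the modulus of regularity is $\reg F(y\mid x)=\lip F^{-1}(x\mid y)$ \cite[Theorem 9.43]{RW98}. For smooth $F$, the Jacobian at such a point has a linear right inverse whose norm is this modulus. Generically, a right inverse with this bound exists without any smoothness.

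\begin{prop}
(Linear right inverses) Let $F:\R^m\tto\R^n$ have closed graph. For all $x$ outside a $\sigma$-porous set, and for all $y$ in a dense $G_\delta$ subset of the metrically regular solutions of $x\in F(y)$, there is a matrix $A$ such that
\[
\|A\|\le\reg F(y\mid x)\quad\text{and}\quad h\in DF(y\mid x)(Ah)\text{ for all }h\in\R^n.
\]
\end{prop}

\begin{proof}
Apply Theorem \ref{thm:rademacher} to $F^{-1}$.
\end{proof}

On the other hand, the inverse of a map from Theorem \ref{thm:typical} is metrically regular everywhere, and no choice of its solutions is differentiable at any value of the parameter.

The next result finds almost flat discs in any subset of a Hilbert space that has a Lipschitz, linearly open map onto $\R^n$. Its conclusion is weaker than the product structure obtained in \cite{DE}, but it needs no measure and no bound on the ambient dimension.

\begin{prop}
(Flat discs from linear openness) Let $M$ be a subset of a Hilbert space $Y$. Let $f:M\to\R^n$ be $L$-Lipschitz, with $\B_r(f(y))\subset f(M\cap\B_r(y))$ for all $y\in M$ and $r>0$. Let $0<\epsilon\le1/(2L)$. Then for every $\bar y\in M$ and $R>0$, there are $y\in M\cap\B_R(\bar y)$, $r\in[\delta(n,\epsilon)R,R]$ and a linear map $A:\R^n\to Y$ such that
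\[
\frac{\|h\|}{2L}\le\|Ah\|\le\|h\|\quad\text{and}\quad d(y+Ah,M)\le\epsilon r\quad\text{whenever }\|h\|\le r.
\]
\end{prop}

\begin{proof}
The map $f^{-1}$ is $1$-Lipschitz, so Theorem \ref{thm:uniform} gives an $\epsilon$-affine piece $(x,y,r,A)$ of it. Only the lower bound on $A$ remains to be checked. If $\|h\|=r$, then every point of $f^{-1}(x+h)$ is at distance at least $r/L$ from $y$. Hence $\|Ah\|\ge r/L-\epsilon r\ge r/(2L)$.
\end{proof}

\end{document}
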